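# SINGLE SAMPLE PATH OPTIMIZATION OF MARKOV REWARD PROCESSES WITHOUT REGENERATION, SMOOTHNESS OR UNIFORM STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fang, Chen and Cao proposed a simultaneous perturbation algorithm for finding stationary points of a smooth average cost, when all policies are stable and share a recurrent state. We give a recursive algorithm on one sample path whose limit points are almost surely local minimizers, and global minimizers if its search radius is large enough. For Feller chains with near-monotone cost, it needs no recurrent state, drift condition, mixing rate, moment above the first, or differentiability, and policies no better than a given baseline may be unstable. For regenerative chains, uniform integrability of the cycles suffices. If the strict inequality defining near-monotonicity is made non-strict, no convergent algorithm exists. Under the hypotheses of Fang, Chen and Cao exactly as printed, a convergent algorithm exists if and only if the parameter is scalar.

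**KeyWords:** Markov decision processes, simultaneous perturbation, expanding truncations, near-monotone cost, random search.

## I. INTRODUCTION

When the transition law of a Markov decision process is unknown, a parameterized policy can be tuned while the system runs. For general state spaces, Fang, Chen and Cao [9, Theorem 1] do this by combining simultaneous perturbation [20] with expanding truncations [6]. Their theorem has two limitations:

1. Every policy must be positive recurrent and must return to one fixed state. This excludes queues that can be overloaded, and most systems with continuous noise.
2. The performance must have a locally Lipschitz gradient and nowhere dense critical values, yet the limit points are only claimed to be stationary.

Later results on stochastic approximation dispense with the recurrent state by assuming drift conditions or regular solutions of Poisson's equation ([1,2,5]). The closest work admitting unstable policies is that of Comte, Jonckheere, Sanders and Senen-Cerda [7]. It assumes a countable state space, a local Lyapunov function and a nondegenerate Hessian, and gives convergence with high probability from a start near the optimum. In [13], instability is prevented by applying a known stabilizing policy in large states. Random and direct search ([8,11,15,19]) need little smoothness, but their noisy versions impose conditions on the evaluation errors. Here these errors need not tend to zero uniformly on any neighborhood of the optimum.

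In this paper we show that a one-sided uniform bound is enough. It holds automatically for Feller chains whose cost at distant states exceeds the average cost of a baseline. This gives almost sure convergence to minimizers with no quantitative ergodicity assumption (Theorem 1), and a rate when higher moments exist (Theorem 2). Theorem 3 shows that the inequality on the cost cannot be relaxed. It also shows that [9, Theorem 1] needs an additional hypothesis.

Several ingredients are borrowed. Truncation with restart is from [6,9], acceptance by comparison from random search [8,19], geometrically spaced radii from [10], and the use of medians from [14]. Near-monotonicity and its use with empirical measures are due to Borkar [4]. Pairing a locally uniform lower bound with a pointwise upper bound is the principle of epi-convergence [16]. The counterexample hides rare events as in [3]; a related need for uniformity in general environments appears in [17].

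Section II contains the algorithm and the theorems, Section III the proofs, and Section IV the remaining questions.

## II. MAIN RESULTS

Let $S$ be a locally compact separable metric space. Let $P_\theta(x,\cdot)$, $\theta\in\mathbb R^d$, be transition kernels on $S$ and $f(x,\theta)\ge0$ a one-stage reward, both jointly measurable. As in [9] the reward is minimized, so we call it a cost. The parameter may be changed at any time, but the state cannot be reset.

Write $P_x^\theta$ for the law of the chain started at $x$ with $\theta$ fixed, and put

$$A_n=\frac1n\sum_{i=0}^{n-1}f(x_i,\theta),\qquad \eta(\theta)=\inf\{\mu(f(\cdot,\theta)):\ \mu P_\theta=\mu,\ \mu(S)=1\},$$

with $\inf\emptyset=\infty$. Call $\theta$ *stable* if $P_\theta$ is positive Harris recurrent and $\eta(\theta)<\infty$. In that case $A_n\to\eta(\theta)$ $P_x^\theta$-a.s. for every $x$ [12, Theorem 17.0.1].

Let $J=\{\theta:\nabla\eta(\theta)=0\}$. The hypotheses of [9, Theorem 1] are as follows.

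**(F)** Every $\theta$ is stable, and a state $\alpha$ is reached a.s. from every state under every $\theta$. The gradient $\nabla\eta$ is locally Lipschitz and $\eta(J)$ is nowhere dense. For a given $\theta^*$ and some $h_0>\|\theta^*\|$, $\inf_{\|\theta\|=h_0}\eta(\theta)>\eta(\theta^*)$.

Define the cost at infinity by

$$f_\infty(\theta)=\sup_{U,K}\ \inf\{f(x,\theta'):\ x\notin K,\ \theta'\in U\},$$

where $U$ ranges over neighborhoods of $\theta$ and $K$ over compact subsets of $S$. This function is lower semicontinuous (l.s.c.).

In place of (F), we assume A1) and **either** A2) **or** A3).

**A1)** A stable parameter $\theta^*$ is given. Under it, a compact set $C$, whose visits can be recognized, is reached a.s. from every state.

**A2)** (Feller case)

- (a) $P_\theta g(x)$ is continuous in $(\theta,x)$ for bounded continuous $g$, and $f$ is l.s.c. and bounded on compact sets.
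- (b) The cost is near-monotone: $f_\infty(\theta)>\eta(\theta^*)$ for all $\theta$.
- (c) Lebesgue-almost every $\theta$ with $\eta(\theta)<\eta(\theta^*)$ is stable. If $C$ is infinite, the invariant laws of these $\theta$ and of $\theta^*$ have supports with nonempty interior.

**A3)** (Regenerative case) $C=\{\alpha\}$, every $\theta$ is stable and leads a.s. to $\alpha$ from every state, and $\eta$ is continuous. With $u$ the return time to $\alpha$, the laws of $W=\sum_{i<u}(1+f(x_i,\theta))$ under $P^\theta_\alpha$ are uniformly integrable over each compact set of $\theta$.

**Remark 1.** Under A2), any $b$ with $\eta(\theta^*)\le b<f_\infty(\theta^*)$ gives an admissible set $C=\{x:f(x,\theta^*)\le b\}$, since this set is compact and has positive invariant measure. The algorithm below then reads only values of $f$, never the state.

### 2.1 Simultaneous perturbation with comparisons

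Fix truncation bounds $M_\sigma\uparrow\infty$ with $M_0\ge\|\theta^*\|$, and positive nonincreasing radii $r_\sigma$ with limit $r_\infty\ge0$. Let $B(z,r)$ denote the open ball. Each perturbation $\Delta$ is drawn independently: choose $j\ge0$ with probability $1/((j+1)(j+2))$, and then choose $\Delta$ uniformly in $B(0,2^{-j})$.

At stage $k$, a *trial* of $\theta$ waits under $\theta^*$ until the state is in $C$, applies $\theta$ for $2^k$ steps, and records the average cost of those steps. The *score* of $\theta$ is the median of $2k+1$ successive trials.

Starting from $\theta_1=\theta^*$ and $\sigma_1=0$, stage $k$ proceeds as follows, with ties broken by order.

1. Score $\theta^*$ and $\theta_k$. Let $z_0$ be the point with the smaller score, and $V_0$ that score.
2. In round $i=0,\dots,2k-1$, score $k^3$ points $z_i+r_{\sigma_k}\Delta$. If the least score is below $V_i$, let $(z_{i+1},V_{i+1})$ be that point and its score. Otherwise keep $(z_i,V_i)$.
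3. Let $\iota\in\{k,\dots,2k-1\}$ minimize $V_i-V_{i+1}$, and set

$$\theta_{k+1}=z_\iota 1_{[\max_i\|z_i\|\le M_{\sigma_k}]}+\theta^*1_{[\max_i\|z_i\|>M_{\sigma_k}]},\tag{1}$$

$$\sigma_{k+1}=\sigma_k+1_{[\max_i\|z_i\|>M_{\sigma_k}]}.\tag{2}$$

We use one condition on the shape of $\eta$. The algorithm does not know $h_0$.

**H)** For some $h_0>\|\theta^*\|$, $\eta(\theta)>\eta(\theta^*)$ whenever $h_0\le\|\theta\|\le h_0+r_\infty$.

Define

$$J_r=\{\theta:\ \eta(\theta)\le\eta(\theta^*),\ \text{and }\eta(\theta)\le\eta(\theta')\text{ for almost every }\theta'\in B(\theta,r)\}.$$

**Theorem 1.** Assume A1), H), and either A2) or A3). Then almost surely $\sigma_k$ is eventually equal to a finite $\sigma$, the sequence $\{\theta_k\}$ is bounded, and all its limit points lie in $J_{r_\sigma}$. In particular,

$$d(\theta_k,J_{r_\sigma})\to0\quad\text{a.s.}$$

If $\eta:\mathbb R^d\to[0,\infty]$ is also upper semicontinuous, the following hold a.s.

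(i) Each limit point $\bar\theta$ minimizes $\eta$ over $B(\bar\theta,r_\sigma)$. Hence $d(\theta_k,J)\to0$ when $\eta$ is differentiable.

(ii) If $\{\eta\le\eta(\theta^*)\}$ has diameter less than $r_\infty$, which implies H), then $d(\theta_k,\arg\min\eta)\to0$.

**Remark 2.** The martingale argument in [9] needs moment control on the cycles, which (F) does not supply. The natural addition is that $E^\theta_\alpha W^2$ be locally bounded. Then A1), A3) and H) hold with $r_\sigma\downarrow0$. Theorem 1 thus covers the corrected setting of [9] and replaces stationary points by local minimizers. It uses neither the gradient, the condition on $\eta(J)$, nor the second moment. Finite irreducible chains with continuous data, the setting of [9, Theorem 2], satisfy A2) with $f_\infty=\infty$.

**Remark 3.** Consider output feedback $x_{n+1}=(\Phi+G\theta H)x_n+w_n$ with $f=\|x\|^2+\|\theta\|^2$. Let the i.i.d. noise have a positive density and finite variance. Then $\eta$ is continuous on the open set of stabilizing gains and infinite elsewhere, and A2) holds for any stabilizing $\theta^*$. Given $b\ge\eta(\theta^*)$, Remark 1 and $r_\sigma\equiv3\sqrt b$ give convergence to the globally optimal gains. Here no state is recurrent, and the cost may have no finite moment above the first.

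Under A3), each wait may instead use the parameter just tried, so that its last cycle is completed. The proof of Theorem 1 does not depend on how $C$ is reached. We adopt this rule in the next theorem, and let $T_k$ be the time at which stage $k$ ends.

**Theorem 2.** Assume A1), A3) and H), and let $E^\theta_\alpha W^p$ be locally bounded for some $p\in(1,2]$. Suppose that $\eta$ has a unique global minimizer $\theta^0$, near which

$$c_1\|\theta-\theta^0\|^a\le\eta(\theta)-\eta(\theta^0)\le c_2\|\theta-\theta^0\|^a\tag{3}$$

for some $a,c_1,c_2>0$. Then almost surely on $\{\theta_k\to\theta^0\}$,

$$\eta(\theta_{k+1})-\eta(\theta^0)=O\Big(\big(T_k^{-1}\log^7T_k\big)^{1-1/p}\Big).$$

The event has probability one in case (ii) of Theorem 1, and also when $\theta^0$ is the only local minimizer. The algorithm uses none of $p,a,c_1,c_2$. For $p=2$, the exponent $1/2$ is the best possible one for strongly convex functions with Lipschitz gradient observed in independent noise [18].

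### 2.2 Limits of single sample path methods

By an *algorithm* we now mean any rule, possibly randomized, that selects the parameter and an estimate $\hat\theta_n$ at time $n$ from the states and costs observed so far.

Let $\mathcal K$ be the class of systems started at $\alpha$ that satisfy (F) with $\theta^*=0$ and have these further properties: $S$ is discrete, all states communicate, the transition probabilities are $C^\infty$ in $\theta$, and the cost $f(x)\in[0,2]$ does not depend on $\theta$.

**Theorem 3.** (i) Let $d\ge2$. Suppose that an algorithm gives $d(\hat\theta_n,J)\to0$ in probability on every finite state system in $\mathcal K$. Then $\mathcal K$ contains a system with

$$\eta(\theta)=1+\frac{\|\theta\|^2}{2(1+\|\theta\|^2)},\qquad J=\{0\},\qquad f_\infty\equiv\eta(\theta^*),$$

on which $\limsup_n d(\hat\theta_n,J)\ge1/2$ a.s.

(ii) If $d=1$, there is an algorithm with $d(\hat\theta_n,J)\to0$ a.s. on every system satisfying (F).

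Thus, for $d\ge2$, [9, Theorem 1] does not hold under (F) alone, and no change of algorithm repairs it. The system in (i) meets every condition of Theorem 1 except the strictness in A2)(b) and the uniform integrability in A3). Neither can therefore be dropped from its case.

## III. PROOFS

Put $\underline\eta=\min(\eta,f_\infty)$ under A2), and $\underline\eta=\eta$ under A3). In both cases,

$$\underline\eta(\theta)\le\eta(\theta^*)\quad\Longrightarrow\quad\underline\eta(\theta)=\eta(\theta).\tag{4}$$

Let $G_n(b)=\{\theta:\sup_{x\in C}P^\theta_x(A_n>b)\le1/4\}$. The first four lemmas establish two properties.

**P1)** $\underline\eta$ is l.s.c. If $b<\underline\eta(\bar\theta)$, there are $n_0$ and a neighborhood $U$ of $\bar\theta$ such that $P_x^\theta(A_n\le b)\le1/4$ for all $\theta\in U$, $x\in C$ and $n\ge n_0$.

**P2)** Each $G_n(b)$ is Borel. For $\theta=\theta^*$, and for almost every $\theta$ with $\eta(\theta)<\eta(\theta^*)$, the inequality $b>\eta(\theta)$ implies $\theta\in G_n(b)$ for all large $n$.

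Choose $\{g_l\}_{l\ge1}$ uniformly dense in $\{g\in C_c(S):0\le g\le1\}$, and set

$$R(\theta,\nu)=\sum_l2^{-l}|\nu(P_\theta g_l-g_l)|.$$

**Lemma 1.** Assume A2). If $\theta_j\to\bar\theta$ and probability measures $\nu_j$ satisfy $R(\theta_j,\nu_j)\to0$, then $\liminf_j\nu_j(f(\cdot,\theta_j))\ge\underline\eta(\bar\theta)$.

**Proof.** Pass to a subsequence that attains the lower limit and along which $\nu_j$ converges vaguely to a subprobability $\nu$. A nonnegative l.s.c. function $\varphi$ on $S\times\mathbb R^d$ is an increasing limit of nonnegative compactly supported continuous functions. Hence

$$\liminf_j\nu_j(\varphi(\cdot,\theta_j))\ge\nu(\varphi(\cdot,\bar\theta)).\tag{5}$$

In particular, $\nu(g_l)=\lim_j\nu_j(P_{\theta_j}g_l)\ge\nu(P_{\bar\theta}g_l)$ for all $l$, so $\nu\ge\nu P_{\bar\theta}$. These two measures have the same finite mass and are therefore equal.

The assertion is trivial if $\underline\eta(\bar\theta)=0$. Otherwise fix $0\le b<\underline\eta(\bar\theta)$. Invariance gives $\nu(f(\cdot,\bar\theta))\ge b\nu(S)$. Since $b<f_\infty(\bar\theta)$, there is a compact $K$ outside which $f(\cdot,\theta_j)\ge b$ for large $j$. For $g\in C_c(S)$ with $1_K\le g\le1$, we then have $f(\cdot,\theta_j)\ge gf(\cdot,\theta_j)+b(1-g)$. By (5),

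$$\liminf_j\nu_j(f(\cdot,\theta_j))\ge\nu(gf(\cdot,\bar\theta))+b(1-\nu(g)).$$

Letting $g\uparrow1$ shows that the left side is at least $b$. ■

**Lemma 2.** A2) implies P1).

**Proof.** Let $\theta_j\to\bar\theta$ with $\underline\eta(\theta_j)\le b<\infty$. Along a subsequence, either $f_\infty(\theta_j)\le b$ or $\eta(\theta_j)\le b$. In the first case $f_\infty(\bar\theta)\le b$. In the second, apply Lemma 1 to invariant laws of cost at most $b+1/j$. Either way $\underline\eta(\bar\theta)\le b$, so $\underline\eta$ is l.s.c.

For the empirical measure $L_n$ of $x_0,\dots,x_{n-1}$,

$$L_n(P_\theta g_l-g_l)=\frac1n\sum_{i<n}[P_\theta g_l(x_i)-g_l(x_{i+1})]+\frac{g_l(x_n)-g_l(x_0)}n.$$

The summands are martingale differences bounded by one. Thus $E_x^\theta R(\theta,L_n)\le2/\sqrt n$, and

$$P_x^\theta\big(R(\theta,L_n)>8/\sqrt n\big)\le1/4\quad\text{for all }x,\theta.\tag{6}$$

If the bound in P1) failed, there would be $\theta_j\to\bar\theta$, $n_j\to\infty$ and initial states for which $\{A_{n_j}\le b\}$ has probability greater than $1/4$. By (6), for each $j$ some realization $\nu_j$ of $L_{n_j}$ satisfies both $\nu_j(f(\cdot,\theta_j))\le b$ and $R(\theta_j,\nu_j)\le8/\sqrt{n_j}$. Lemma 1 gives $\underline\eta(\bar\theta)\le b$, a contradiction. ■

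**Lemma 3.** A1) and A2) imply P2).

**Proof.** By A2)(a), the law of $(x_0,\dots,x_n)$ is weakly continuous in $(\theta,x)$. The probability of an open event is therefore l.s.c. in $(\theta,x)$. Since $\{A_n>b\}$ is open, $G_n(b)$ is closed.

Fix $\theta=\theta^*$ or a parameter covered by A2)(c), and let $\eta(\theta)<b'<b$. If $C$ is finite, the ergodic theorem proves the claim. Otherwise put

$$q_N(x)=P_x^\theta(A_n>b'\text{ for some }n\ge N).$$

These functions are l.s.c. and decrease pointwise to zero, so the closed sets $\{q_N\le1/8\}$ cover $S$. Apply Baire's theorem in the interior of the support of the invariant law. It gives $N$ and a nonempty open subset $O$ of that support on which $q_N\le1/8$. The set $O$ has positive invariant measure, so its hitting time $\tau$ is a.s. finite from every state.

Take relatively compact open sets $S_m\uparrow S$. The events

$$E_m=\bigcup_{t\le m}\{x_0,\dots,x_{t-1}\in S_m,\ x_t\in O\}=\{\tau\le m,\ x_0,\dots,x_{\tau-1}\in S_m\}$$

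are open, and $P_x^\theta(E_m)\uparrow1$ for every $x$. By compactness, one $m$ gives $P_x^\theta(E_m)>7/8$ for all $x\in C$.

By the strong Markov property at $\tau$, from every $x\in C$ we have, with probability at least $(7/8)^2>3/4$,

$$nA_n\le m\sup_{y\in S_m}f(y,\theta)+nb'\quad\text{for all }n\ge N+m.$$

For large $n$ the right side is at most $nb$. ■

**Lemma 4.** Under A3), $E_\alpha^\theta|A_n-\eta(\theta)|\to0$ uniformly on compact sets, and P1) and P2) hold. If $E^\theta_\alpha W^p$ is locally bounded for some $p\in(1,2]$, the error is $O(n^{1/p-1})$ uniformly on compact sets.

**Proof.** Fix a compact set of parameters, and let $\gamma\ge1$ bound $\eta$ on it. Let $W_j$ be the value of $W$ in cycle $j$, and $Z_j$ the sum of $f-\eta(\theta)$ over that cycle. The pairs $(Z_j,W_j)$ are i.i.d., with $EZ_j=0$ and $|Z_j|\le\gamma W_j$. Moreover,

$$n|A_n-\eta(\theta)|\le\max_{l\le n}\Big|\sum_{j\le l}Z_j\Big|+\gamma\max_{j\le n}W_j.$$

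Split $Z_j$ according to whether $W_j\le\lambda$, and center both parts. Apply Doob's inequality to the bounded part and the triangle inequality to the other. Together with $E\max_{j\le n}W_j\le\lambda+nE[W;W>\lambda]$, this gives

$$E|A_n-\eta(\theta)|\le\gamma\Big(2\sqrt{E[W^2;W\le\lambda]/n}+\lambda/n+3E[W;W>\lambda]\Big).$$

Take $\lambda=n^{1/4}$ for the first assertion and $\lambda=n^{1/p}$ for the last. Markov's inequality and the continuity of $\eta$ give P1) and P2). The sets $G_n(b)$ are Borel by joint measurability. ■

Call a ball *rational* if its center and radius are rational.

**Lemma 5.** Under P1) and P2), the following hold almost surely.

(a) If $w_j$ is scored at stage $k_j\to\infty$ and $w_j\to w$, the lower limit of these scores is at least $\underline\eta(w)$.

(b) The initial scores of the stages satisfy $\limsup_kV_0\le\eta(\theta^*)$.

(c) Let $U$ be a rational ball and $b<\eta(\theta^*)$ a rational number such that $U\cap\{\eta<b\}$ has positive measure. For all large $k$, every round with $U\subset B(z_i,r_{\sigma_k})$ ends with $V_{i+1}\le b$.

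**Proof.** Suppose that each trial of a point falls in a given half-line with conditional probability at most $1/4$, given the past. The number of trials that do so is stochastically dominated by a binomial variable with parameters $2k+1$ and $1/4$. By Hoeffding's inequality,

$$P(\text{the score lies in that half-line}\mid\text{past})\le e^{-k/4}.\tag{7}$$

Consider the countably many pairs $(U,b)$, with $U$ a rational ball and $b$ rational, for which the bound in P1) holds for all large $n$. Stage $k$ has $2+2k^4$ scores. By (7) and the Borel–Cantelli lemma, for each such pair all scores of points in $U$ eventually exceed $b$. This proves (a). Applying (7) and P2) to $\theta^*$ proves (b).

For (c), note that $\{\eta<b\}=\{\underline\eta<b\}$ by (4), so this set is Borel. By P2) and Fatou's lemma, the measure of $U\cap G_{2^k}(b)$ is bounded away from zero for large $k$. The density of a proposed point on $B(z_i,r_{\sigma_k})$ is at least $1/(2\,\mathrm{vol}\,B(0,r_0))$.

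By (7), each proposal in a round as in (c) therefore scores at most $b$ with conditional probability at least some $\delta>0$, for all large $k$. The probability that some such round of stage $k$ fails is at most $2k(1-\delta)^{k^3}$. This is summable, and there are countably many pairs $(U,b)$. ■

**Proof of Theorem 1.** By A1), every stage ends in finite time. We work on the event of Lemma 5.

Suppose that $\sigma_k\to\infty$. For each $s$ with $M_s>h_0$, consider the consecutive stages with $\sigma_k=s$. The first starts from $\theta^*$, and the last contains some $z_i$ of norm greater than $M_s$. Let $w_s$ be the earliest $z_i$ in these stages with norm at least $h_0$.

This point is not a $z_0$, because each $z_0$ is either $\theta^*$ or an earlier $z_i$ of the same group of stages. It was therefore proposed from a point of norm less than $h_0$, and

$$h_0\le\|w_s\|\le h_0+r_s.$$

Its score is at most the $V_0$ of its stage. By Lemma 5(a), (b) and (4), any limit point $w$ of $\{w_s\}$ has $\eta(w)\le\eta(\theta^*)$. Since $h_0\le\|w\|\le h_0+r_\infty$, this contradicts H).

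Thus $\sigma_k=\sigma$ eventually. From then on, $\theta_{k+1}=z_\iota$ and $\|\theta_{k+1}\|\le M_\sigma$. The $V_i$ are nonnegative and nonincreasing, so

$$0\le V_\iota-V_{\iota+1}\le V_0/k\to0.\tag{8}$$

Let $\theta_{k+1}\to\bar\theta$ along a subsequence. Along it, Lemma 5(a), (b) and (4) give

$$\eta(\bar\theta)\le\liminf V_\iota\le\eta(\theta^*).\tag{9}$$

Suppose that $\bar\theta\notin J_{r_\sigma}$. Then there are a rational $b<\eta(\bar\theta)$ and a rational ball $U$, with closure in $B(\bar\theta,r_\sigma)$, such that $U\cap\{\eta<b\}$ has positive measure. Far along the subsequence, $U\subset B(z_\iota,r_\sigma)$, and Lemma 5(c) gives $V_{\iota+1}\le b$. By (8) and (9), $\eta(\bar\theta)\le b$, a contradiction.

If $\eta$ is upper semicontinuous, the null set $B(\bar\theta,r_\sigma)\cap\{\eta<\eta(\bar\theta)\}$ is open and hence empty. This proves (i). In case (ii), $B(\bar\theta,r_\sigma)$ contains all of $\{\eta\le\eta(\theta^*)\}$, so $\bar\theta$ is a global minimizer. ■

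**Proof of Theorem 2.** By Theorem 1, all scored points a.s. lie in some closed ball $K$ about the origin with integer radius. It suffices to fix $K$ and argue on this event.

By Lemma 4, there is $c_K>0$ such that a stage $k$ trial of any $\theta\in K$ differs from $\eta(\theta)$ by more than $\delta_k=c_K2^{-k(1-1/p)}$ with probability at most $1/4$. By (7) and Borel–Cantelli, all scores of points in $K$ eventually have error at most $\delta_k$.

Put $v_i=V_i-\eta(\theta^0)$ and $\kappa=(c_1/(8c_2))^{1/a}<1$. For $v_i>0$, put $\rho_i=(2v_i/c_1)^{1/a}$. Call round $i$ *eligible* if

$$v_i\ge4\delta_k,\qquad\|z_i-\theta^0\|\le\rho_i,\qquad2\rho_i\le r_{\sigma_k}.$$

Eligibility is determined before the round begins.

In an eligible round, choose $j\ge0$ with $2\rho_i\le r_{\sigma_k}2^{-j}<4\rho_i$. Since $v_i\ge4\delta_k$, we have $j=O(k)$ with a deterministic constant. Each proposal hits $B(\theta^0,\kappa\rho_i)$ with probability at least

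$$\frac{(\kappa/4)^d}{(j+1)(j+2)}\ge\frac c{k^2}.$$

All $k^3$ proposals miss with probability at most $e^{-ck}$. Hence a.s. every eligible round of every late stage contains a hit.

On $\{\theta_k\to\theta^0\}$ we have $v_i\le v_0\le\eta(\theta_k)-\eta(\theta^0)+\delta_k\to0$. Thus $\max_i\eta(z_i)\to\eta(\theta^0)$. Compactness, continuity and uniqueness of $\theta^0$ give $\max_i\|z_i-\theta^0\|\to0$.

For large $k$, a round with $v_i\ge4\delta_k$ has $\eta(z_i)-\eta(\theta^0)\le2v_i$, so it is eligible by (3). Its hit yields $v_{i+1}\le v_i/4+\delta_k\le v_i/2$. Since $\iota\ge k$,

$$\eta(\theta_{k+1})-\eta(\theta^0)\le\max(4\delta_k,2^{-k})+\delta_k=O(2^{-k(1-1/p)}).\tag{10}$$

It remains to count time. Stage $k$ has $O(k^5)$ trials. Each, with the wait that follows it, occupies at most $2^k$ cycles. The total duration $Q_k$ of those with parameter in $K$ therefore has mean $O(k^52^k)$, and $\sum_kQ_k/(k^72^k)<\infty$ a.s. Consequently $2^k\le T_k=O(k^72^k)$, so $2^{-k}=O(T_k^{-1}\log^7T_k)$. Substitute this in (10). ■

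**Proof of Theorem 3(i).** We build finite systems that have no stationary point near the origin and are hard to distinguish from one limiting system. Let $h(\theta)=\|\theta\|^2/(2(1+\|\theta\|^2))$ and $\varepsilon_j=2^{-j}$.

*Step 1: narrow valleys.* For $j\ge1$, let $\xi_j=(\cos(1/j),\sin(1/j),0,\dots,0)$, and write $\theta=s\xi_j+t$ with $t\perp\xi_j$. Fix a smooth nonincreasing $\phi$ on $[0,\infty)$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. Choose a smooth $\psi_j\ge0$, supported in $[-1,2]$ and nondecreasing on $[-1,1]$, with $\psi_j(0)\le\varepsilon_j$ and $\psi_j'\ge2/\varepsilon_j$ on $[0,1]$. Define

$$\chi_j(\theta)=\varepsilon_j+\psi_j(s)\phi(\|t\|^2/\varepsilon_j^2),\qquad\eta_j=1-\varepsilon_j+(h+\varepsilon_j)e^{-\chi_j}.$$

A fixed $\theta\ne0$ lies within $\varepsilon_j$ of the line $\mathbb R\xi_j$ for only finitely many $j$. Also $\chi_j(0)\le2\varepsilon_j$. Hence

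$$\sum_j\chi_j(\theta)<\infty\quad\text{for every }\theta.\tag{11}$$

The critical points of $\eta_j$ are those of $\Lambda_j=\log(h+\varepsilon_j)-\chi_j$. For $t\ne0$, the inequality $\phi'\le0$ gives

$$t\cdot\nabla\Lambda_j\ge\frac{\|t\|^2}{(1+\|\theta\|^2)^2(h+\varepsilon_j)}>0.$$

For $t=0$ and $|s|\le1$,

$$\partial_s\Lambda_j=\frac{s}{(1+s^2)^2(h+\varepsilon_j)}-\psi_j'(s)<0.$$

So $\eta_j$ has no critical point in the closed unit ball.

For $\|\theta\|\ge3$ we have $\chi_j=\varepsilon_j$. There $\eta_j$ has no critical point and exceeds $\eta_j(0)$. By Sard's theorem, the critical values of the $C^\infty$ function $\eta_j$ form a null set. This set is compact and hence nowhere dense. Thus $\eta_j$ meets the requirements of (F) with $h_0=3$, and so does $1+h$.

*Step 2: the chains.* A *loop* of length $\ell$, cost $c$ and weight $w(\theta)$ consists of $\ell$ new states, each of cost $c$. It is entered from $\alpha$ with probability $w(\theta)/\ell$, is traversed in order, and leads back to $\alpha$. If no loop is entered, the chain stays at $\alpha$. Set $f(\alpha)=0$.

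For a family of loops, the mean cycle length is $D=1+\sum w$. When it is finite,

$$\eta-1=\frac{-1+\sum w\,(c-1)}{D}.\tag{12}$$

This expression does not involve the lengths.

Loop $0^+$ has cost $2$ and weight $(1+h)/(1-h)$. Alone, it gives $D_0=2/(1-h)$ and $\eta=1+h$. For $j\ge1$, let loops $j^-$ and $j^+$ have costs $1-\varepsilon_j$ and $2$, and weights given by

$$w_j^-=D_{j-1}(e^{\chi_j}-1),\qquad w_j^+=w_j^-\frac{h+\varepsilon_j}{1-h},\qquad D_j=D_{j-1}+w_j^-+w_j^+.$$

Each weight is positive, smooth and bounded. Since $-\varepsilon_jw_j^-+w_j^+=h(w_j^-+w_j^+)$, the loops $0^+,1^-,1^+,\dots,j^-,j^+$ give the numerator $hD_j$ in (12).

Let $\Sigma_j$ be the finite system whose list of loops stops at $j^-$. Its performance is

$$1+\frac{hD_{j-1}-\varepsilon_jw_j^-}{D_{j-1}e^{\chi_j}}=\eta_j.$$

Let $\Sigma_\infty$ contain all the loops. From $w_j^+\le2w_j^-$ we get $D_j\le D_{j-1}e^{3\chi_j}$. By (11), $\Sigma_\infty$ has a finite mean cycle length for every $\theta$. Its performance is $1+h$ by (12), and $f_\infty\equiv1=\eta(0)$.

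*Step 3: the lengths.* Put $N_0=1$. Given $N_j$, make loops $j^+$ and $(j+1)^-$ so long that each entrance probability is at most $\varepsilon_j/(4N_j)$ for all $\theta$. Require also that its partial derivatives of order at most $j$ be bounded by $\varepsilon_j$ on $\|\theta\|\le j$.

This determines $\Sigma_{j+1}\in\mathcal K$. By Step 1 and the assumption on the algorithm, there is $N_{j+1}>N_j$ such that

$$P(\|\hat\theta_{N_{j+1}}\|\le1/2)\le\varepsilon_{j+1}\quad\text{on }\Sigma_{j+1}.$$

The entrance probabilities sum to at most one, and their sum is $C^\infty$. Hence all these systems are well defined, and $\Sigma_\infty\in\mathcal K$.

Couple the runs of the algorithm on $\Sigma_j$ and $\Sigma_\infty$ so that they agree until a loop absent from $\Sigma_j$ is entered. This happens by time $N_j$ with probability at most $N_j\sum_{i\ge j}\varepsilon_i/(2N_i)\le\varepsilon_j$. On $\Sigma_\infty$, therefore, $P(\|\hat\theta_{N_j}\|\le1/2)\le2\varepsilon_j$. The Borel–Cantelli lemma completes the proof. ■

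**Proof of Theorem 3(ii).** Enumerate the rationals. At stage $k$, run one further cycle under each of the first $k$ of them. Let $\hat\eta_k(q)$ be total cost divided by total length over the cycles run under $q$, or zero if there are none. By the ergodic theorem, a.s. $\hat\eta_k(q)\to\eta(q)$ for every rational $q$.

Call a rational triple $a<b<c$ a *bracket* if $\eta(b)\le\min(\eta(a),\eta(c))$. Then $[a,c]$ meets $J$. By (F) and continuity, some bracket satisfies this inequality strictly.

Enumerate all pairs consisting of a rational triple and a positive integer $N$. At stage $k$, select the first pair for which

$$\hat\eta_l(b)\le\min(\hat\eta_l(a),\hat\eta_l(c))\quad\text{for all }N\le l\le k.$$

A rejected pair remains rejected, while a strict bracket with large enough $N$ is never rejected. The selection is thus eventually constant, and its triple is a bracket.

Refine the selected triple $k$ times. One refinement inserts the midpoints of the two gaps, chooses among the three interior points one with least $\hat\eta_k$, and retains it with its two neighbors. Output the final middle point.

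The intervals are nested, and each refinement at least halves the larger gap. For fixed $m$, only finitely many rationals can occur in the first $m$ refinements of the limiting triple. For large $k$, each of these refinements therefore chooses a true minimizer among its three interior points, and so produces a bracket. The output is then within $2^{1-m}(c-a)$ of $J$. Let $m\to\infty$. ■

## IV. CONCLUDING REMARKS

For a Feller chain with near-monotone cost, long runs are unlikely to make a poor policy look good, uniformly in the initial state and locally uniformly in the parameter. Together with the ordinary ergodic theorem at good policies, this is enough to find minimizers on one sample path. Theorem 3 shows that smoothness and positive recurrence alone cannot replace this bound once the parameter has two components.

Two questions remain. The first concerns efficiency. Our bound on the chance of a successful proposal decays exponentially in $d$, and the algorithm does not exploit the higher smoothness behind the $n^{-1/3}$ parameter rate mentioned in [9]. The second concerns the cost paid while learning. The theorems describe the estimates $\theta_k$, and give no bound on the cost of recovering from unstable trials.
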